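# Computational and Statistical Guarantees for Adjoint-Free Operator Learning with a Constant Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution operator of a self-adjoint elliptic equation can be learned to accuracy $\varepsilon$ from $\mathrm{polylog}(1/\varepsilon)$ input–output pairs. For a non-self-adjoint equation whose adjoint cannot be queried, the known bounds grow polynomially in $1/\varepsilon$, and it has been open whether this loss is necessary. We show that a constant number of forward solves suffices. The coefficients may be merely bounded and measurable, the domain may be any bounded open set, and the inputs are independent draws from a Hölder continuous Gaussian field. Following the slice-wise analysis of tensor-on-tensor regression, we cut the response into small patches and prove that each resulting slice has bounded numerical rank. One small set of inputs therefore serves all slices, and a least-squares problem joins them. The error is bounded by a power of the data error, with an exponent arbitrarily close to the optimal value one for smooth inputs. Gradient descent computes the estimator in time polynomial in $1/\varepsilon$. The mean-square guarantee also holds for parabolic equations.

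## I. Introduction

Operator learning seeks the solution map of an unknown differential equation from examples of its action. Its standard model problem [2]–[5] is the Dirichlet problem on a nonempty open set $\Omega\subset(0,1)^d$ for

$$Lu=-\operatorname{div}(A\nabla u)+b\cdot\nabla u+cu. \tag{1}$$

We assume only that the coefficients are real and measurable, that $L:H_0^1(\Omega)\to H^{-1}(\Omega)$ is invertible, and that

$$y\cdot Ay\ge|y|^2\ \ (y\in\mathbb R^d),\qquad \|A\|\le\Lambda,\qquad |b|\le B,\qquad |c|\le B^2,\qquad \|L^{-1}\|\le\Gamma, \tag{2}$$

where $\Lambda,B,\Gamma\ge1$. The matrix $A$ need not be symmetric. Write $\mathbb L$ for this class and $G=L^{-1}$ for the solution operator. The task is to approximate $G$ from as few training pairs as possible,

$$u_k=Gf_k,\qquad k=1,\dots,m. \tag{3}$$

For self-adjoint $L$, the low-rank structure of the Green's function makes this task efficient. Boullé and Townsend [2] obtained an algebraic sample bound, which Boullé, Halikias and Townsend [3] improved to a polylogarithmic one. Schäfer and Owhadi [4] need $O(\log^{d+1}(1/\varepsilon))$ solves. These methods use the action of $G^*$, which symmetry provides for free. With convection, however, an experiment gives access only to $G$.

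Boullé, Halikias, Otto and Townsend [5] asked how learning can succeed without the adjoint. They gave a partial answer, with $O(\varepsilon^{-d/2})$ samples under $H^2$ regularity. Recent work shows that losing the transpose is a serious obstruction for general matrices [6], and that forward queries suffice when suitable row spaces are supplied in advance [7]. For (1), those row spaces depend on the unknown coefficients. We know of no earlier adjoint-free bound for $\mathbb L$ that is better than polynomial in $1/\varepsilon$.

**Table I.** Training pairs sufficient for accuracy $\varepsilon$.

| Work | Needs symmetry or the adjoint | Number of pairs |
|---|---|---|
| [2], $d=3$ | yes | $O(\varepsilon^{-6}\log^4(1/\varepsilon))$ |
| [3], $d\le3$ | yes | $\mathrm{polylog}(1/\varepsilon)$ |
| [4] | yes | $O(\log^{d+1}(1/\varepsilon))$ |
| [5], with $H^2$ regularity | no | $O(\varepsilon^{-d/2})$ |
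| This paper | no | $O(1)$ |

**Our contributions:** After discretization, (3) is a tensor-on-tensor regression. For that model, Qin and Zhu [1, Theorem 1] use the fact that all slices of the response share the same covariates. They prove an embedding inequality for each slice and add the inequalities. The sample size then depends on the complexity of one slice and not on the number of slices. They also stress that the slices should be estimated jointly.

We apply this principle with small spatial patches as slices. It requires two new facts. First, the complexity of a slice stays bounded as the patch shrinks, even for rough coefficients. Second, agreement between overlapping slices supplies the information that would otherwise come from the adjoint.

**Statistical Guarantees.** We prove that $m=O(\Lambda^d)$ Gaussian inputs determine $G$ with Hölder stability. The number $m$ does not depend on the target accuracy, the failure probability, the domain, $B$ or $\Gamma$. Higher accuracy requires only that the same $m$ pairs be recorded more precisely, to a precision polynomial in $\varepsilon$.

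The closest results with finitely many measurements concern coefficient identification. Bal and Uhlmann [8] reconstruct regular coefficients from finitely many solutions satisfying pointwise nondegeneracy conditions, and Alberti [9] enforces conditions of this kind with random boundary data. Bonito et al. [10] prove Hölder stability from one solution for a scalar diffusion coefficient with additional regularity. Owhadi and Zhang [11] use $d$ global solutions to upscale a known rough operator under a Cordes-type condition. Learning from one solution through locality is studied empirically in [12]. Our results need no coefficient regularity and no nondegeneracy condition.

**Algorithmic Guarantees.** The estimator solves a sparse, strongly convex least-squares problem and never estimates the coefficients. Gradient descent from zero converges linearly, and cell averages of the training pairs are sufficient data.

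**Notations.** We write $Q_r(x)=x+(-r,r)^d$ and $D=(-1,2)^d$. The symbol $\|\cdot\|_E$ is the $L^2$ norm on a set $E$, and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. Functions in $H^1_0(\Omega)$ are extended by zero. Inputs are defined on $D$, and $G$ acts on their restrictions to $\Omega$. A constant $C$ with listed arguments depends only on those arguments. Other constants may depend on $d,\Lambda,B,\Gamma$, the input law and the fixed exponents.

## II. Statistical Guarantees for Adjoint-Free Learning

### A. Slices of the Solution Operator

The inputs are independent draws from a centered Gaussian law $\mu$ satisfying

$$\mathbb E\|f\|^2_{C^\sigma(D)}<\infty\qquad\text{for some }\sigma>0. \tag{4}$$

This covers Matérn and squared-exponential fields. Write $f=S\xi=\sum_i\xi_iSe_i$, where $S:\ell^2\to L^2(D)$ is Hilbert–Schmidt and the $\xi_i$ are independent standard normal variables. The prediction error of a bounded linear operator $\widehat G$ is

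$$\|G-\widehat G\|_\mu^2=\mathbb E_{f\sim\mu}\|Gf-\widehat Gf\|_\Omega^2=\|(G-\widehat G)S\|_F^2 .$$

Let $h=2^{-\ell}$ with $\ell\ge1$. Let $x_j$ run through $h\mathbb Z^d\cap[0,1]^d$, and put $\omega_j=Q_{2h}(x_j)$. There are at most $(2/h)^d$ patches, and each point lies in at most $4^d$ of them. The $j$-th *slice* is the operator

$$M_j:\ell^2\to L^2(\omega_j)^2,\qquad M_j\xi=\big(h^{-2}GS\xi,\ S\xi\big)\big|_{\omega_j}.$$

It records the local response together with the local input.

**Theorem 1** (Numerical rank of a slice). *Let $0<\tau<\sigma$. There is an integer $s\le C(d,\sigma,\tau)\Lambda^d$ such that, for every $L\in\mathbb L$, every $h$ and every $j$, some orthogonal projector $P_j$ of rank $s$ satisfies*

$$\|M_j(I-P_j)\|_F^2\le Ch^{2\tau+d}.$$

Section V of the supplementary material contains the proof. For smooth coefficients, the statement in the interior follows from Taylor's theorem. For rough coefficients, applying local compactness at each scale gives a rank of order $\log(1/h)$. We remove this factor by tracking Gram determinants across scales, a device from the work of Colding and Minicozzi [13] and Li [14] on harmonic functions of polynomial growth.

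### B. Embedding and Error Bounds

Let $Y_j:\mathbb R^m\to L^2(\omega_j)^2$ have the columns $(h^{-2}u_k,f_k)|_{\omega_j}$. These columns nearly span the range of $M_j$.

**Theorem 2** (Slice-wise embedding). *Fix $L\in\mathbb L$ and $\delta\in(0,1)$, and let $m\ge2s+1$. With probability at least $1-\delta$, for every $h=2^{-\ell}$ there are linear maps $Z_j:\ell^2\to\mathbb R^m$ such that*

$$\sum_j\Big(\|M_j-Y_jZ_j\|_F^2+h^{2\tau+d}\|Z_j\|_F^2\Big)\le C\delta^{-1}\ell^2h^{2\tau}. \tag{5}$$

The proof, in Section VI, applies the range-finder estimate of [15] to each slice and sums over the slices. Taking adjoints gives

$$\|M_j^*\phi\|\le\|Z_j\|\,\|Y_j^*\phi\|+\|M_j-Y_jZ_j\|\,\|\phi\|.$$

Thus (5) is an approximate lower isometry on the rows of each slice, and it plays the role of the restricted isometry property in [1].

Knowing the range of a slice does not tell us which element of it belongs to a new input. Randomized low-rank methods query the adjoint at this point. We instead select local combinations of the training pairs that reproduce the new input and agree on overlaps.

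Call observed pairs $(\tilde f_k,\tilde u_k)$ *$\eta$-accurate for $L$* if

$$\sum_{k=1}^m\Big(\|\tilde f_k-f_k\|_D^2+\|\tilde u_k-Gf_k\|_D^2\Big)\le\eta^2 .$$

The perturbations may be adversarial. Put $\beta=\sigma+2+d/2$. For $0<\eta\le2^{-\beta}$, choose the dyadic $h$ with $\eta\le h^\beta<2^\beta\eta$, and form $\widetilde Y_j$ from the observed pairs. Given a new input $f$, minimize

$$J_f(w,z)=\sum_j\Big(\big\|\widetilde Y_jz_j-(h^{-2}w,f)|_{\omega_j}\big\|^2+h^{2\sigma+d}|z_j|^2\Big) \tag{6}$$

over $w\in L^2(\bigcup_j\omega_j)$ and $z_j\in\mathbb R^m$. The minimizer is unique and depends linearly and boundedly on $f$. We set $\widehat Gf=w|_\Omega$.

Joining local approximation spaces is the idea of the partition of unity method [16], and random local spaces appear in [17]. In those works the equation is known. Representing new solutions by pieces of recorded ones also resembles the fundamental lemma of Willems et al. [18] for time-invariant linear systems.

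**Theorem 3** (Upper bound of $\|G-\widehat G\|_\mu$). *Let $0<\alpha<\sigma/\beta$ and*

$$m\ge C(d,\sigma,\alpha)\Lambda^d.$$

*For every $L\in\mathbb L$ and $\delta\in(0,1)$, the following statements hold together with probability at least $1-\delta$.*

*(i) For all $0<\eta\le2^{-\beta}$ and all data that are $\eta$-accurate for $L$,*

$$\|G-\widehat G\|_\mu\le C\delta^{-1/2}\eta^\alpha. \tag{7}$$

*(ii) For every $L'\in\mathbb L$, with solution operator $G'$,*

$$\|G-G'\|_\mu\le C\delta^{-1/2}\Big(\sum_{k=1}^m\|Gf_k-G'f_k\|_\Omega^2\Big)^{\alpha/2}.$$

See Section VII for the proof. With Matérn inputs, the guarantee extends from typical inputs to all inputs. Let $\Pi_\rho$ denote extension by zero followed by convolution with a standard mollifier of width $\rho$.

**Corollary 1** (Operator norm). *Let $\mu$ be the Matérn field with spectral density proportional to $(1+|y|^2)^{-a}$, where $a>\sigma+d/2$. On the event of Theorem 3, with $\rho=\eta^{\alpha/(a+1)}$,*

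$$\|G-\widehat G\,\Pi_\rho\|_{L^2(\Omega)\to L^2(\Omega)}\le C\delta^{-1/2}\eta^{\alpha/(a+1)}. \tag{8}$$

*If $d\le3$ and the right side is at most $\varepsilon\le1$, a truncated singular value decomposition of $\widehat G\,\Pi_\rho$ has Hilbert–Schmidt error at most $C\varepsilon^{1-d/4}$. In every dimension, the $m$ exact pairs almost surely determine $G$ within $\mathbb L$.*

This gives the last row of Table I, in the operator norm and, for $d\le3$, in the $L^2$ norm of the Green's function. For inputs with smooth paths, every $\alpha<1$ is allowed in (7). The next result shows that no exponent above one is possible.

**Theorem 4** (Minimax lower bound). *Let $\Lambda,\Gamma\ge2$, $g=\|(-\Delta)^{-1}\|_\mu>0$ and $\eta\le g\sqrt{m/2}$. For every estimator there are $L\in\mathbb L$ and a rule producing $\eta$-accurate data such that $\|G-\widehat G\|_\mu\ge\eta/\sqrt{8m}$ with probability at least $1/4$.*

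The proof is in Section VIII.

### C. Parabolic Equations

Parabolic solution operators are not self-adjoint. The method of [19] learns them from polynomially many forward and adjoint solves. Consider $\partial_tu+Lu=f$ on $(0,1)\times\Omega$ with zero initial and boundary values. The coefficients are measurable in $(t,x)$ and obey the pointwise bounds in (2). Assume (4) on $(-1,1)\times D$, and take all $L^2$ norms over space and time.

**Theorem 5** (Parabolic equations). *Use the space–time patches of Section IX, and replace $d$ by $d+2$ in $\beta$ and in (6). Then both conclusions of Theorem 3 hold for parabolic solution operators whenever $0<\alpha<\sigma/\beta$ and $m\ge C(d,\sigma,\alpha)\Lambda^{2d+4}$.*

## III. Optimization Method for Adjoint-Free Learning

### A. Gradient descent

For fixed $z$, the best $w$ in (6) is explicit. Its value $w(z)(x)$ is the average of $\sum_kz_{jk}\tilde u_k(x)$ over the patches $\omega_j$ containing $x$. Put $\Phi(z)=J_f(w(z),z)$ and $R^2=\sum_k(\|\tilde f_k\|_D^2+\|\tilde u_k\|_D^2)$. We iterate

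$$z^{(0)}=0,\qquad z^{(t+1)}=z^{(t)}-\frac{\nabla\Phi(z^{(t)})}{2(h^{2\sigma+d}+h^{-4}R^2)},\qquad \widehat G^{(t)}f=w(z^{(t)})|_\Omega .$$

**Theorem 6** (Linear convergence). *On the event of Theorem 3, all $\eta$-accurate data and all $t\ge0$ satisfy*

$$\|G-\widehat G^{(t)}\|_\mu^2\le C\Big(1-\frac{\eta^2}{\eta^2+R^2}\Big)^{2t}+C\delta^{-1}\eta^{2\alpha}.$$

The proof is in Section X. After $O((1+R^2/\eta^2)\log(1/\eta))$ steps, the iterate satisfies (7), and hence also (8) for Matérn inputs.

### B. Resolution and complexity

Suppose that only the averages of $f_k$ and $u_k$ on a dyadic grid of width $h_0\le h$ are recorded. By Markov's inequality, $\sum_k\|f_k\|_{C^\sigma}^2\le Cm/\delta$ with probability at least $1-\delta$. Since $\|\nabla u_k\|_D\le\Gamma\|f_k\|_D$, the Poincaré inequality shows that these data are $\eta$-accurate as soon as

$$C(m/\delta)^{1/2}h_0^{\min(\sigma,1)}\le\eta .$$

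On the same event, $R^2\le Cm/\delta$. One gradient step costs $O(mh_0^{-d})$ operations, because the patches have bounded overlap. For fixed $d$, the resolution, memory and running time needed for accuracy $\varepsilon$ are therefore polynomial in $1/\varepsilon$ and $1/\delta$.

## IV. Conclusion

Rough elliptic and parabolic solution operators can be learned to any accuracy from a fixed number of forward experiments. Each local slice has bounded complexity, all slices share the same inputs, and the locality of the equation determines how the slices fit together.

Our guarantee holds with high probability for each operator. We do not prove that one draw of the inputs works for all operators at once. We have also not optimized the dependence of $m$ on $d$ and $\Lambda$, or the exponent in (8). At a fixed noise level these quantities matter, and additional samples may still help.

# Supplementary Material

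## V. Proof of Theorem 1

Fix $j$ and abbreviate $Q_r=Q_r(x_j)$ for dyadic $r\le1$. Set

$$\nu=\frac{\sigma-\tau}{3},\qquad \kappa=\sigma+\frac d2-\nu,\qquad K=\frac1{4^\nu-1}.$$

Let $\mathcal P$ be the space of polynomials of degree less than $\sigma$. For $\xi\in\ell^2$, put $f=S\xi$ and $u=Gf$, and define the quadratic forms

$$o_r=\min_{P\in\mathcal P}\|f-P\|_{Q_r}^2,\qquad q_r=\sum_{i\ge0}4^{\kappa i}o_{2^{-i}r},\qquad p_r=r^{-4}\|u\|_{Q_r}^2+\|f\|_{Q_r}^2+Kq_r .$$

The trace of each form equals its expectation under $f\sim\mu$. Taylor's theorem and (4) give $\operatorname{tr}o_r\le Cr^{2\sigma+d}$. Hence $\operatorname{tr}q_1\le C\sum_i4^{-\nu i}$, and

$$\operatorname{tr}p_1\le C. \tag{9}$$

The definitions also give

$$o_{r/2}\le q_{r/2}\le4^{-\kappa}q_r,\qquad p_{r/2}\le16p_r. \tag{10}$$

In particular, all these forms are bounded on $\ell^2$.

**Contraction over one scale.** Let $r\le1/B$ and $N=\lceil7\cdot2^\kappa\Lambda\rceil$. Divide $Q_{r/2}$ into $N^d$ cubes of side $r/N$. Require that $u$ have mean zero on each cube and that $f$ be orthogonal to $\mathcal P$ in $L^2(Q_{r/2})$. These are $s_0=N^d+\dim\mathcal P$ linear conditions on $\xi$.

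Under these conditions, the Poincaré inequality and Lemma 1 yield

$$(r/2)^{-4}\|u\|_{Q_{r/2}}^2\le\frac{16}{\pi^2N^2r^2}\|\nabla u\|_{Q_{r/2}}^2\le\frac{448\Lambda^2}{\pi^2N^2}\big(r^{-4}\|u\|_{Q_r}^2+\|f\|_{Q_r}^2\big).$$

The last prefactor is at most $4^{-\kappa}$. Moreover, $\|f\|_{Q_{r/2}}^2=o_{r/2}$, so (10) gives

$$\|f\|_{Q_{r/2}}^2+Kq_{r/2}\le(1+K)4^{-\kappa}q_r=4^{\nu-\kappa}Kq_r .$$

Therefore

$$p_{r/2}\le4^{\nu-\kappa}p_r\quad\text{on a subspace of codimension at most }s_0. \tag{11}$$

**Determinants over all scales.** Let $s=\lceil(2+\kappa)s_0/\nu\rceil$, which is at most $C(d,\sigma,\tau)\Lambda^d$. Put

$$\lambda=(2B)^{4+2\tau+d}(2h)^{2\tau+d}.$$

We claim that $p_{2h}-\lambda p_1$ is not positive definite on any subspace of dimension $s$.

Suppose that it is positive definite on such a subspace $W$. By (10), every $p_r$ with $2h\le r\le1$ is then positive definite on $W$. Let $\Delta_r$ be its determinant in a fixed basis of $W$. The ratio $\Delta_{r/2}/\Delta_r$ is the product of the $s$ generalized eigenvalues of $p_{r/2}$ relative to $p_r$. All of them are at most $16$. If $r\le1/B$, then (11) and the min–max principle show that at least $s-s_0$ of them are at most $4^{\nu-\kappa}$. In that case

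$$(\Delta_{r/2}/\Delta_r)^{1/s}\le4^{\nu-\kappa}\,4^{(2+\kappa-\nu)s_0/s}\le4^{2\nu-\kappa}=2^{-(2\tau+d)}.$$

At most $1+\log_2B$ dyadic scales have $r>1/B$, and for those we use the bound $16$. Multiplying over the scales gives $(\Delta_{2h}/\Delta_1)^{1/s}\le\lambda$. But positive definiteness of $p_{2h}-\lambda p_1$ on $W$ gives $(\Delta_{2h}/\Delta_1)^{1/s}>\lambda$. This contradiction proves the claim.

**The projector.** By the claim, the self-adjoint operator representing $p_{2h}-\lambda p_1$ has a positive spectral subspace of dimension less than $s$. Let $P_j$ project onto an $s$-dimensional subspace containing it. For $\xi\in\ker P_j$,

$$\|M_j\xi\|^2\le16p_{2h}(\xi)\le16\lambda p_1(\xi).$$

Summing over an orthonormal basis of $\ker P_j$ and using (9) proves the theorem. ∎

## VI. Proof of Theorem 2

Write $P_j=V_jV_j^*$ with an isometry $V_j:\mathbb R^s\to\ell^2$, and put $N_j=M_j(I-P_j)$. These objects do not depend on the training inputs $f_k=S\xi^{(k)}$.

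Let $\Xi_j$ and $W_j$ have the columns $V_j^*\xi^{(k)}$ and $N_j\xi^{(k)}$, defined as Gaussian series. Then

$$Y_j=M_jV_j\Xi_j+W_j,$$

and $\Xi_j$ is an $s\times m$ standard Gaussian matrix. It is independent of $W_j$ because $N_jV_j=0$.

Take $Z_j=\Xi_j^\dagger V_j^*$. Almost surely $\Xi_j\Xi_j^\dagger=I$, so

$$M_j-Y_jZ_j=N_j-W_j\Xi_j^\dagger V_j^* .$$

The two terms on the right are orthogonal in the Hilbert–Schmidt inner product. Also $\mathbb E\,W_j^*W_j=\|N_j\|_F^2I$. Lemma 3 and $m\ge2s+1$ now give

$$\mathbb E\|Z_j\|_F^2=\frac{s}{m-s-1}\le1,\qquad \mathbb E\|M_j-Y_jZ_j\|_F^2\le2\|N_j\|_F^2 .$$

We add these bounds over the slices, which requires no independence between them. By Theorem 1, the left side of (5) has expectation at most $Ch^{2\tau}$. Apply Markov's inequality at level $\ell$ with failure probability $\delta/(2\ell^2)$, and sum over $\ell\ge1$. ∎

## VII. Proofs of Theorem 3 and Corollary 1

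Choose $\tau$ with $\alpha\beta<\tau<\sigma$, and work on the event of Theorem 2.

**The objective bounds the error.** Let $L'\in\mathbb L$ be any operator for which the data are $\eta$-accurate. Form $Y_j'$ from its exact pairs $(f_k,G'f_k)$. Then

$$\|\widetilde Y_j-Y_j'\|^2\le h^{-4}\eta^2\le h^{2\sigma+d}. \tag{12}$$

Given any $(w,z)$, apply Lemma 2 to $L'$ with $g_j=\sum_kz_{jk}f_k$. By (12), the residuals in that lemma satisfy $\sum_jE_j^2\le2J_f(w,z)$. Thus

$$\|w-G'f\|_\Omega^2\le CJ_f(w,z). \tag{13}$$

**The minimum is small.** Let the data be $\eta$-accurate for $L$. For $f=Se_i$, evaluate (6) at $w=Gf$ and $z_j=Z_je_i$. Using (12) for $L$, we get

$$\min J_{Se_i}\le\sum_j\Big(2\|(M_j-Y_jZ_j)e_i\|^2+3h^{2\sigma+d}|Z_je_i|^2\Big).$$

Now sum over $i$ and use (5). Since $\ell h^\tau\le Ch^{\alpha\beta}\le C\eta^\alpha$,

$$\sum_i\min J_{Se_i}\le C\delta^{-1}\eta^{2\alpha}. \tag{14}$$

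Inequalities (13) and (14) prove (i).

For (ii), use the exact data of $L$. Take any $\eta>0$ with $\eta^2\ge\sum_k\|(G-G')f_k\|_\Omega^2$. The data are $\eta$-accurate for both operators. If $\eta\le2^{-\beta}$, then (13) and (14) place both $G$ and $G'$ within $C\delta^{-1/2}\eta^\alpha$ of $\widehat G$. For larger $\eta$, the same bound on their distance follows from $\|G-G'\|_\mu\le C$. Taking the infimum over $\eta$ proves (ii). ∎

**Proof of Corollary 1.** For $f\in L^2(\Omega)$, Plancherel's theorem gives

$$\|f-\Pi_\rho f\|_{H^{-1}(\mathbb R^d)}\le C\rho\|f\|_\Omega,\qquad \|\Pi_\rho f\|_{H^a(\mathbb R^d)}\le C\rho^{-a}\|f\|_\Omega .$$

The Matérn field satisfies (4), and its reproducing kernel space on $\mathbb R^d$ is $H^a(\mathbb R^d)$. Hence $\Pi_\rho f|_D=S\xi$ for some $\xi\in\ell^2$ with $\|\xi\|\le C\rho^{-a}\|f\|_\Omega$. It follows that

$$\|G-\widehat G\,\Pi_\rho\|\le C\rho+C\rho^{-a}\|G-\widehat G\|_\mu ,$$

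which proves (8).

The embedding $H^1_0(\Omega)\to L^2(\Omega)$ has $i$-th singular value $O(i^{-1/d})$, by approximation with cell averages. As an operator on $L^2$, $G$ factors through this embedding and its adjoint. Its singular values therefore satisfy $\gamma_i\le Ci^{-2/d}$. Let $H_n$ be the rank-$n$ truncation of $\widehat G\,\Pi_\rho$. By Weyl's inequalities, $\|G-H_n\|\le2\varepsilon+\gamma_{n+1}$, and the $(n+i)$-th singular value of $G-H_n$ is at most $\gamma_i$. Thus

$$\|G-H_n\|_F^2\le2n(2\varepsilon+\gamma_{n+1})^2+\sum_{i>n}\gamma_i^2 .$$

For $d\le3$ and $n=\lceil\varepsilon^{-d/2}\rceil$, this is at most $C\varepsilon^{2-d/2}$.

Finally, $S$ has dense range in $L^2(D)$. By Theorem 3(ii), with probability at least $1-\delta$, every $G'$ that agrees with $G$ on the training inputs equals $G$. Let $\delta\to0$. ∎

## VIII. Proof of Theorem 4

Let $G_0=(-\Delta)^{-1}$ and $G_1=(1-\theta)G_0$, where $\theta=\eta/(g\sqrt{2m})\le1/2$. Both are solution operators of members of $\mathbb L$. By Markov's inequality, $\sum_k\|G_0f_k\|_\Omega^2\le2mg^2$ with probability at least $1/2$.

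On this event, the pairs $(f_k,G_0f_k)$ are $\eta$-accurate for both operators, and we report them in both cases. Otherwise we report exact data. Since $\|G_0-G_1\|_\mu=\theta g$, on this event the estimate is at distance at least $\theta g/2=\eta/\sqrt{8m}$ from one of the two operators. For at least one of them, this happens with probability at least $1/4$. ∎

## IX. Proof of Theorem 5

Let $(t_j,x_j)$ run through the grid in $[0,1]^{d+1}$ with time step $h^2$ and space step $h$. Put $t_j'=\min(t_j+h^2,1)$. Replace the cubes of Section V by the backward cylinders

$$\mathcal Q_r=(t_j'-r^2,t_j')\times Q_r(x_j),\qquad \omega_j=\mathcal Q_{2h}.$$

Extend solutions by zero to $t<0$, so that they solve the equation with right side $f\mathbf 1_{t>0}$. There are $O(h^{-d-2})$ patches with bounded overlap, and $\operatorname{tr}o_r\le Cr^{2\sigma+d+2}$. The parabolic energy estimate bounds $G:L^2(0,1;H^{-1})\to L^2(0,1;H_0^1)$ in terms of $B$.

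Apart from this bound, Sections V–VII use the equation only for the contraction of the $u$-term in (11) and for Lemma 2. We verify both, with $d+2$ in place of $d$ in $\kappa$.

**Contraction.** Let $r\le1/B$ and $E^2=r^{-4}\|u\|_{\mathcal Q_r}^2+\|f\|_{\mathcal Q_r}^2$. Repeat the proof of Lemma 1 with a cutoff $\zeta$ that equals one on $\mathcal Q_{3r/4}$ and vanishes on the bottom and sides of $\mathcal Q_r$. The time derivative contributes a nonnegative boundary term and $-\int\zeta\,\partial_t\zeta\,u^2$, where $|\partial_t\zeta|\le Cr^{-2}$. Hence

$$\|\nabla u\|_{\mathcal Q_{3r/4}}\le C(d)\Lambda rE. \tag{15}$$

Let $\psi$ be a spatial cutoff equal to one on $Q_{r/2}(x_j)$ and supported in $Q_{3r/4}(x_j)$. Consider $v=\psi u$ on $I\times O$, where $I=(t_j'-r^2/4,t_j')$ and $O=Q_r(x_j)\cap\Omega$. Give $H_0^1(O)$ the gradient norm. Test the equation with $\psi\phi$ for $\phi\in H_0^1(O)$, and use (15) and $\|\phi\|_O\le r\|\nabla\phi\|_O$. This gives

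$$\|\nabla v\|_{I\times O}^2+\|\partial_tv\|_{L^2(I;H^{-1}(O))}^2\le C(d)\Lambda^4r^2E^2 .$$

Expand $v$ in the Dirichlet eigenfunctions of $-\Delta$ on $O$, with eigenvalues $\lambda_i$, and in the cosine basis of $I$, with frequencies $\theta_l=4\pi l/r^2$. The left side equals

$$\sum_{i,l}\big(\lambda_i+\theta_l^2/\lambda_i\big)v_{il}^2 .$$

Impose $v_{il}=0$ whenever both $\lambda_i$ and $\theta_l$ are at most $N^2/r^2$. By domain monotonicity of the eigenvalues, these are at most $C(d)N^{d+2}$ conditions. Every remaining weight is at least $\max(\lambda_i,2\theta_l)>N^2/r^2$. Therefore

$$(r/2)^{-4}\|u\|_{\mathcal Q_{r/2}}^2\le C(d)\Lambda^4N^{-2}E^2 .$$

Taking $N=\lceil C(d)2^\kappa\Lambda^2\rceil$ gives (11) with $s_0\le C(d,\sigma)\Lambda^{2d+4}$.

**Joining the patches.** In the proof of Lemma 2, use the hat functions of the space–time grid. A cell $(t-h^2,t)\times Q_{h/2}(y)$ has the enlargement $(t-2h^2,t)\times Q_h(y)$, which lies in the patch of each of its corners. The argument for (15), with a constant now also depending on $B$, gives (16) on this cell.

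The residual (17) acquires the terms $\int e_j\,\partial_t\chi_j\,\phi$. Since $|\partial_t\chi_j|\le h^{-2}$, they obey the same bound as the other terms. The joined function has zero initial value, and its residual has $L^2(0,1;H^{-1})$ norm at most $C(\sum_jE_j^2)^{1/2}$. The energy estimate gives the conclusion of Lemma 2. ∎

## X. Proof of Theorem 6

Eliminating $w$ applies a fixed orthogonal projector to the vector $(\widetilde Y_jz_j-(0,f)|_{\omega_j})_j$. Since $\|\widetilde Y_j\|^2\le h^{-4}R^2$, the Hessian of the quadratic function $\Phi$ has its spectrum in

$$\big[\,2h^{2\sigma+d},\ 2(h^{2\sigma+d}+h^{-4}R^2)\,\big].$$

We also have $h^{2\sigma+d}\ge h^{-4}\eta^2$ and $\Phi(0)\le4^d\|f\|_D^2$. Hence

$$\Phi(z^{(t)})\le\min J_f+\Big(1-\frac{\eta^2}{\eta^2+R^2}\Big)^{2t}4^d\|f\|_D^2 .$$

Each $\widehat G^{(t)}$ is linear. Apply (13) with $f=Se_i$, sum over $i$, and use (14). ∎

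## XI. Technical Tools Used in the Proofs

**Lemma 1** (Caccioppoli inequality). *Let $v\in H_0^1(\Omega)$ solve $Lv=g$ in $\Omega$, with $g\in L^2$. For concentric cubes with any center and $r\le1/B$,*

$$\|\nabla v\|_{Q_{r/2}}^2\le28\Lambda^2r^2\big(r^{-4}\|v\|_{Q_r}^2+\|g\|_{Q_r}^2\big).$$

*For all $r\le1$, the same inequality holds with $\Lambda B$ in place of $\Lambda$.*

*Proof.* Take a Lipschitz cutoff $0\le\zeta\le1$ that equals one on $Q_{r/2}$, vanishes outside $Q_r$, and has $|\nabla\zeta|\le2/r$. Put $X=\|\zeta\nabla v\|_{Q_r}$ and $U=\|v\|_{Q_r}$. For $r\le1/B$, testing the equation with $\zeta^2v$ gives

$$X^2\le5\Lambda r^{-1}XU+r^{-2}U^2+\|g\|_{Q_r}U .$$

Young's inequality yields $X^2\le(25\Lambda^2+3)r^{-2}U^2+r^2\|g\|_{Q_r}^2$. For general $r\le1$, the first two terms in the display gain factors of at most $B$ and $B^2$. ∎

**Lemma 2** (Joining local solutions). *Let $L\in\mathbb L$, let $f,w,g_j\in L^2(D)$, and put $v_j=Gg_j$ and*

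$$E_j^2=h^{-4}\|v_j-w\|_{\omega_j}^2+\|g_j-f\|_{\omega_j}^2 .$$

*Then $\|w-Gf\|_\Omega^2\le C\sum_jE_j^2$, with $C$ independent of $h$.*

*Proof.* Let $\chi_j$ be the multilinear hat functions of the grid. They sum to one on $[0,1]^d$ and satisfy $|\nabla\chi_j|\le\sqrt d/h$. Put $v=\sum_j\chi_jv_j\in H_0^1(\Omega)$. By convexity,

$$\|w-v\|_\Omega^2\le h^4\sum_jE_j^2.$$

For each grid cell $T=Q_{h/2}(y)$, fix one corner $j_T$. For every corner $j$ of $T$, put $e_j=v_j-v_{j_T}$. The cube $Q_h(y)$ lies in both $\omega_j$ and $\omega_{j_T}$, and $Le_j=g_j-g_{j_T}$. The triangle inequality and Lemma 1 give

$$\|e_j\|_T\le h^2(E_j+E_{j_T}),\qquad \|\nabla e_j\|_T\le Ch(E_j+E_{j_T}). \tag{16}$$

Let $\phi\in H_0^1(\Omega)$. Test the equation for $v_j$ with $\chi_j\phi$, use the product rule, and sum over $j$. Since $\sum_j\nabla\chi_j=0$ on each cell, we may replace $v_j$ by $e_j$ in every term containing $\nabla\chi_j$. Thus

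$$\begin{aligned}\langle Lv-f,\phi\rangle={}&\sum_j\int\chi_j(g_j-f)\phi\\&+\sum_T\ \sum_{j\text{ corner of }T}\int_T\Big(e_j\,A\nabla\chi_j\cdot\nabla\phi-\phi\,A\nabla e_j\cdot\nabla\chi_j+\phi\,e_j\,b\cdot\nabla\chi_j\Big).\end{aligned} \tag{17}$$

By (16), the total contribution of a cell $T$ is at most $C\|\phi\|_{H^1(T)}\sum_{j\text{ corner of }T}E_j$. Each node belongs to at most $2^d$ cells, so the Cauchy–Schwarz inequality gives $\|Lv-f\|_{H^{-1}}^2\le C\sum_jE_j^2$. Finally, $\|v-Gf\|_{H^1}\le\Gamma\|Lv-f\|_{H^{-1}}$. ∎

**Lemma 3** ([15, Proposition 10.2]). *If $\Xi$ is an $s\times m$ standard Gaussian matrix with $s\ge2$ and $m\ge s+2$, then $\mathbb E\|\Xi^\dagger\|_F^2=s/(m-s-1)$.*
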